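# How large must a decision DAG be? Size, time and generalization error of pair-wise multiclass constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** DDAG and ADAG both combine pair-wise classifiers for $k$ classes using $k-1$ calls. DDAG is a decision DAG with $\binom k2$ nodes, and its error can be $k-1$ times the binary error. Fakcharoenphol and Kijsirikul bound this factor for ADAG by $\lceil\log k\rceil$. Written out as a decision DAG, however, ADAG has $k^{\Theta(\log k)}$ nodes. We ask whether a DAG nearly as small as DDAG can be nearly as accurate as ADAG.

With $k-1$ calls it cannot. We determine the minimum size for every error factor; for the factor $k^{1/r}$ it is $k^{(r+3)/2+o(1)}$. Even with $k^{0.99}$ extra calls, polynomial size forces the bound on the error factor to be polynomial. With $o(k)$ extra calls the answer changes: $k^{2+\delta}$ nodes suffice for a polylogarithmic factor. Finally, the fastest implementation of ADAG itself with $k^g$ nodes makes $k^{1+2^{-\Theta(g)}}$ calls.

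## 1 Introduction

A common way to classify into $k$ classes is to train a binary classifier $h_{ij}$ for each pair of classes, and to call only a few of them on a given query point. Platt, Cristianini and Shawe-Taylor [3] organize the calls in a *decision DAG*, where each node holds a fixed classifier whose answer selects the next node. Their DDAG has the fewest possible nodes and makes the fewest possible calls. Its weakness is that the correct class may have to beat $k-1$ opponents.

ADAG [4] runs a balanced knockout, so the correct class meets at most $\lceil\log k\rceil$ opponents. We call this number of opponents the *exposure*. In the black-box analysis of Fakcharoenphol and Kijsirikul [1, 2], it is the factor by which the binary error is multiplied.

ADAG is usually drawn with $k-1$ nodes, but the classifiers at those nodes are filled in at run time. A decision DAG has no memory except its current node, which must therefore encode all the winners still waiting for an opponent. This leads to our question: *how large must a decision DAG be to have a good error bound?*

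The answer depends sharply on whether a few redundant calls are allowed. In the table, $r\ge2$, $\delta>0$ and $g$ are constants, with $g$ large.

| Construction | Nodes | Calls | Exposure |
|---|---|---|---|
| DDAG | $\binom k2$ | $k-1$ | $k-1$ |
| ADAG, written out | $k^{\Theta(\log k)}$ | $k-1$ | $\lceil\log k\rceil$ |
| Theorem 1 (optimal) | $k^{(r+3)/2+o(1)}$ | $k-1$ | $k^{1/r}$ |
| Corollary 1 | $k^{2+1/r+o(1)}$ | $k+o(k)$ | $O(\log^{r+1}k)$ |
| Corollary 1 | $O(k^{2+\delta})$ | $O(k^{1+\delta})$ | $O(\log k)$ |
| Theorem 4 (optimal for ADAG) | $k^g$ | $k^{1+2^{-\Theta(g)}}$ | $\log k$ |

Theorem 2 shows that the $o(k)$ extra calls cannot be reduced to $k^{1-\delta}$, whatever the DAG does with them.

Section 2 sets up the model. Section 3 proves the lower bounds, and Section 4 gives the nearly quadratic construction. Section 5 treats ADAG, and Section 6 lists open problems.

### 1.1 Related work

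Work on these constructions counts the calls and the opponents of the correct class [1, 4, 5], or uses estimates of the binary errors to choose the pairs [2, 5]. Error-correcting tournaments [6] obtain robustness by training different binary problems. Exposure is close to the *fragile complexity* of finding a minimum, studied by Afshani et al. [7] for totally ordered inputs and unbounded memory. We know of no earlier trade-off between exposure and size.

A decision DAG is a branching program, and a knockout is a special instance of the tree evaluation problem of Cook et al. [8]. For general instances, they show that *thrifty* programs, which read only the relevant table entries, cannot beat depth-first evaluation however long they run. Cook and Mertz [9] save space by non-thrifty reading, and [10] shows that saving an unbounded factor requires many visits to the leaves. These lower bounds do not apply here, because a match returns one of its two arguments and so creates only one new bit. Indeed, Theorem 4 gives thrifty programs of polynomial size. Moreover, Theorems 1 and 2 do not assume any underlying tree.

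We borrow three ideas. The random adversary of Section 3, where a winner inherits the strength of the loser, appears in the gladiator puzzle in [13]. Trading merging work against the number of pending pieces goes back to Bentley and Saxe [12]. Reading a pebbling off a computation, as in Section 5, follows [8] and Dwork, Naor and Wee [11].

## 2 Decision DAGs

We assume $k\ge3$ and write $\log$ for $\log_2$. On a query point, the answers of the classifiers form a tournament on $[k]$, in which $i$ *beats* $j$ if $h_{ij}$ answers $i$.

A *decision DAG* is a rooted acyclic graph. Each internal node is labeled by a pair of classes and has one outgoing edge for each answer. Each sink is labeled by a class. We always require the output to be $i$ when $i$ beats all other classes. A *run* is the path followed on some tournament. We use three measures.

- The *size* $N$ is the number of internal nodes.
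- The *time* is the largest number of calls in a run, counting repeated calls.
- The *exposure* is the largest number of distinct classifiers involving $i$ that are called on a tournament where $i$ beats all other classes, maximized over $i$.

During a run, a class is *unbeaten* if it has not yet lost a call. A call is *proper* if both of its classes are unbeaten.

**Fact 1.** *In a decision DAG with exposure at most $d$, the following hold.*

1. *An unbeaten class has met at most $d$ opponents. At a sink, an unbeaten class must be the output.*
2. *In every run at least $k-1$ classes lose a call. Also, $N\ge\binom k2$.*
3. *A proper call can be answered either way. An improper call has a possible answer that creates no new loser. Hence, if the time is $k-1$, every call is proper.*

*Proof.* If $i$ is unbeaten, the answers so far extend to a tournament where $i$ beats everyone. This gives (1) and the first part of (2). If no node had the label $\{i,j\}$, then both classes would finish unbeaten on a tournament where they beat all others.

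For (3), a proper call cannot have been made before. An improper call is either a repetition, or a new call in which an already beaten class may lose again. Such an answer leads to a run with at least $k$ calls. ∎

As in [2], the adversary who controls the "don't care" answers is non-adaptive. Precisely, for a query point from class $i$, we assume that $h_{ij}$ errs with probability at most $\epsilon_{ij}$ even after conditioning on the answers of all classifiers not involving $i$. Some such assumption is needed: if each $j\neq i$ beats everyone with probability $\bar\epsilon$, then every DAG errs with probability at least $(k-1)\bar\epsilon$.

**Lemma 1.** *On class $i$, a DAG with exposure $d$ errs with probability at most the sum of the $d$ largest $\epsilon_{ij}$. If all $\epsilon_{ij}=\bar\epsilon\le1/d$, this is $d\bar\epsilon$, and for a DAG with time $k-1$ it is the exact worst case.*

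*Proof.* The first part is the union bound of [1]. Condition on the classifiers not involving $i$, and consider the run in which $i$ wins all its calls. It uses at most $d$ classifiers involving $i$. If none of them errs, the actual run is the same.

For the second part, take a class $i$ and a tournament attaining the exposure. Let the $d$ classifiers in question err on disjoint events of probability $\bar\epsilon$. On each event $i$ loses a call, and by Fact 1 the output is the one unbeaten class. ∎

## 3 The lower bounds

For $M>1$ and $x>0$, define
$$F_M(x)=\sum_{j\ge0}\max\{0,\ \ln(x/M^j)\}.$$
For $x>1$, the positive terms form an arithmetic progression of length $R=\lceil\log_Mx\rceil$ starting at $\ln x$. Therefore
$$\tfrac12R\ln x\le F_M(x)\le R\ln x.\tag{1}$$

Let $N(k,d)$ be the minimum size of a DAG with time $k-1$ and exposure at most $d$.

**Theorem 1.** *Let $\lceil\log k\rceil\le d\le k-1$ and $m=d/\ln k$. Then $\ln N(k,d)=\Theta(\ln^2k/\ln m)$. Moreover, as $m\to\infty$,*
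$$\ln N(k,d)=(1+o(1))\,\bigl(\ln k+F_m(k)\bigr).$$
*In particular, for a fixed integer $r\ge2$, the minimum size for exposure $k^{1/r}$ is $k^{(r+3)/2+o(1)}$.*

**Theorem 2.** *Let $1\le q\le k$ and $d\ge2$. Every DAG with time at most $k-1+q$ and exposure at most $d$ has*
$$\ln N=\Omega\!\left(\frac{\ln^2(k/q)}{\ln d}\right).$$
*In particular, polynomial size and exposure $k^{o(1)}$ require $k^{1-o(1)}$ extra calls.*

Here is the intuition. As in [2], we view elimination as the merging of clusters, each represented by its one unbeaten class. Low exposure forces clusters of many different sizes to exist at the same moment. The current node has to identify their representatives, so the number of nodes is about the product of their sizes.

### 3.1 Merge sequences

A *merge sequence* starts from singletons. Step $t$ replaces two clusters of sizes $a_t\ge b_t$ by their union. Several clusters may remain at the end. Let $W=\sum_t(a_t+b_t)$. Let $\Pi_t$ be the product of the sizes of those clusters that exist just before step $t$ and are merged at step $t$ or later.

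**Lemma 2.** $\sum_t\ln\Pi_t\ge\sum_tb_t\ln a_t$.

*Proof.* The steps are the internal nodes of a binary forest. For a proper ancestor $s$ of $t$, consider the child subtree of $s$ that does not contain $t$. Let $y(t,s)$ be the number of its steps performed before $t$.

Just before step $t$, the clusters in this subtree have sizes $x_1,x_2,\dots$ with $\sum(x_i-1)=y(t,s)$. Their product is thus at least $1+y(t,s)$. These subtrees are disjoint from each other and from the subtree of $t$, so
$$\ln\Pi_t\ge\ln a_t+\sum_s\ln(1+y(t,s)).$$

Now fix $s$. Each pair of steps, one from each child subtree of $s$, is counted once in $\sum_ty(t,s)$. This sum therefore equals $(a_s-1)(b_s-1)$. Each term lies in $[0,a_s-1]$, so concavity gives $\sum_t\ln(1+y(t,s))\ge(b_s-1)\ln a_s$. Summing over $s$ proves the lemma. ∎

**Lemma 3.** *Let $K\ge M\ge3$, $F=F_M$ and $\theta=1/\sqrt{\ln M}$. For a merge sequence on at most $K$ elements, the final clusters $C$ satisfy*
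$$\sum_C|C|\,F(|C|)\le(1+3\theta)\sum_t\ln\Pi_t+F(K)\left(10\,\theta K+\frac{2W}{M\ln K}\right).$$

*Proof.* Let $R=\lceil\log_MK\rceil$. For $0<y\le x\le K$ we have $F(x)-F(y)\le R\ln(x/y)$.

Consider a step with sizes $a\ge b$, and let $n=a+b$. First,
$$a(F(n)-F(a))\le Ra\ln(1+b/a)\le Rb.$$
Next, $F(n)=\ln n+F(n/M)$ and $\ln n\le1+\ln a$. The quantity $b(F(n/M)-F(b))$ is non-positive if $b\ge n/M$. Otherwise it is at most $Rb\ln\frac n{Mb}\le Rn/M$. Hence
$$nF(n)-aF(a)-bF(b)\le b\ln a+(R+1)b+Rn/M.$$
Let $B=\sum_tb_t\ln a_t$. Summing over all steps and using $F(1)=0$, we get
$$\sum_C|C|F(|C|)\le B+(R+1)\sum_tb_t+RW/M.$$

The steps with $a_t>K^\theta$ contribute at most $B/(\theta\ln K)$ to $\sum_tb_t$. Since $R+1\le3\theta^2\ln K$, they contribute at most $3\theta B$ to the middle term.

An element lies in the smaller cluster in at most $1+\theta\log K$ of the other steps, because each time its cluster at least doubles, to a size of at most $2K^\theta$. By (1), $R+1\le2R\le4F(K)/\ln K$. So these steps contribute at most
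$$4KF(K)\left(\frac1{\ln K}+\frac\theta{\ln2}\right)\le10\,\theta KF(K).$$
Finally, bound $R$ in the last term by (1), and bound $B$ by Lemma 2. ∎

### 3.2 A random adversary

Following [2], we call the adversary Bob. A partial run is *$w$-safe* if every continuation to a sink makes at least $w$ more calls and has no improper call among its next $2w$ calls.

From a $w$-safe run, Bob can answer the next $w$ calls as follows. He gives mass $\mu(x)=1$ to each unbeaten class and mass $0$ to the others. When $x$ meets $y$, he lets $x$ win with probability $\mu(x)/(\mu(x)+\mu(y))$. The winner takes all the mass of the loser. We call these $w$ steps a *random epoch*. It defines a merge sequence on the classes that are called, with masses equal to cluster sizes.

For every fixed set $S$ of classes,
$$\prod_{x\in S}\mu(x)\ \text{ is a supermartingale during the epoch.}\tag{2}$$
Indeed, if at most one of the two called classes is in $S$, the expectation is unchanged. If both are in $S$, the product becomes $0$.

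For an internal node $z$, let $S(z)$ be the set of classes in the labels of the internal nodes reachable from $z$ by fewer than $w$ edges. Suppose that a call of the epoch is made at $z$. Then $S(z)$ contains every class called from that moment to the end of the epoch. Also, *every class of $S(z)$ is unbeaten at that moment*. To see this, note that by safety and Fact 1(3), every path of fewer than $w$ edges from $z$ is a possible continuation, and the calls at its nodes are proper.

**Lemma 4.** *Let $K=\min\{k,2w\}$. If the exposure is at most $d$, a random epoch satisfies*
$$\mathbf E\sum_t\ln\Pi_t\le w\ln(N/w)\qquad\text{and}\qquad\mathbf E[W]\le dK.$$

*Proof.* If step $t$ is made at $z$, then $\Pi_t\le\prod_{x\in S(z)}\mu(x)$. Each node is visited at most once. By (2) and optional stopping, each node contributes at most $1$ to $\mathbf E\sum_t\Pi_t$. Thus $\mathbf E\sum_t\Pi_t\le N$, and Jensen's inequality gives the first bound.

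Let $v(x)$ be the number of wins of $x$ in the epoch. At step $t$, the sum $\sum_x\mu(x)v(x)$ grows by $a_t+b_t$ in conditional expectation. It starts at $0$, and by Fact 1(1) it never exceeds $dK$. ∎

### 3.3 DAGs with $k-1$ calls

*Proof of Theorem 1.* We start with the lower bound for $m\to\infty$. By Fact 1, the empty run is $(k-1)$-safe, and the random epoch ends with one cluster of size $k$. Apply Lemmas 3 and 4 with $K=k$ and $M=m\ln m\le k$. They give
$$kF_M(k)\le(1+3\theta)(k-1)\ln\frac N{k-1}+kF_M(k)\left(10\theta+\frac2{\ln m}\right).$$
Hence $\ln N\ge\ln(k-1)+(1-o(1))F_M(k)$.

To replace $M$ by $m$, write $\ln M=(1+\xi)\ln m$, where $\xi=o(1)$, and let $R=\lceil\log_mk\rceil$. By (1),
$$F_M(k)\ge\sum_{j<R}(\ln k-j\ln M)=F_m(k)-\xi\bigl(R\ln k-F_m(k)\bigr)\ge(1-\xi)F_m(k).$$

For the upper bound, split the classes into $f$ nearly equal groups, discarding empty ones. Solve the groups recursively, one after another. The winner of each group plays the current leader of the preceding groups. This takes $k-1$ calls. The recursion has depth $R'=\lceil\log_fk\rceil$, so the exposure is at most $(f-1)R'$.

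A node needs to record only the step number and, for each depth $j$, one class of the current group at that depth. The size is therefore at most
$$k\prod_{j<R'}\lceil k/f^j\rceil\le k\,2^{R'}e^{F_f(k)}.$$
Take $f=\lceil m\rceil$. For $m\ge e^2$, the exposure is at most $m(\ln k/\ln m+1)\le d$. Also $F_f(k)\le F_m(k)$, and $R'=o(F_m(k))$ by (1). This proves the asymptotic formula.

By (1), the formula gives the $\Theta$-bound whenever $m$ exceeds some constant. For smaller $m$, note that $m\ge1/\ln2$. The lower bound then follows because $N(k,d)$ is non-increasing in $d$, and the upper bound follows by taking $f=2$. ∎

### 3.4 DAGs with extra calls

With extra calls, the current node need not determine the unbeaten classes, and beaten classes may be used to test others. We look for a stretch of the run in which the DAG has no such freedom and still has to build large clusters.

*Proof of Theorem 2.* Let $w=\lfloor\frac14\sqrt{k/q}\rfloor$ and $M=C_0d$, where $C_0$ is a large absolute constant. If $w<M$, then $\ln(k/q)=O(\ln d)$, and the theorem follows from $N\ge\binom k2$. So assume $w\ge M$.

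Bob produces a complete run in epochs. If the run so far is $w$-safe, he plays a random epoch with fresh masses. Otherwise, some continuation reaches a sink or an improper call within $2w$ calls. He follows it up to the first such event, and answers the improper call, if there is one, without creating a new loser. We call this a *forced epoch*.

Only proper calls create losers. So the run has exactly $k-1$ proper calls and at most $q$ improper ones. There are at most $q+1\le2q$ forced epochs, and they contain at most $4qw\le k/(4w)$ calls. The number of random epochs thus always lies between $k/(2w)$ and $k/w$.

*Step 1: some random epoch ends with few clusters.* At the end of a random epoch $e$, mark every class of mass at least $2$, and let $\kappa_e$ be the number of such classes. Marks are never removed.

Charge each class counted by $\kappa_e$ to the next epoch in which it is called. Such an epoch exists except in at most one case, that of the final output in its last epoch. Each epoch receives at most one charge for each previously marked class that it calls. Thus the forced epochs receive at most $k/(2w)$ charges in total.

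For an internal node $z$, let $Y_z=0$ if some class of $S(z)$ is beaten. Otherwise let $Y_z=2^\ell$, where $\ell$ is the number of marked classes in $S(z)$. A random epoch starting at $z$ receives at most $\log Y_z$ charges, with $Y_z$ evaluated at its start.

A forced epoch cannot increase $Y_z$. A random epoch multiplies it by at most the final value of $\prod_{x\in S(z)}\mu(x)$. By (2), $Y_z$, observed between epochs, is a non-negative supermartingale starting at $1$. So the probability that some $Y_z$ ever reaches $2^\ell$ is at most $N2^{-\ell}$. The expected maximum of $\log Y_z$, over all nodes and times, is then at most $\log N+2$. Therefore
$$\mathbf E\sum_e\kappa_e\le1+\frac k{2w}+\frac kw(\log N+2)\le\frac kw(\log N+4).$$
There are always at least $k/(2w)$ random epochs. Hence there is a $w$-safe partial run whose random epoch has $\mathbf E[\kappa]\le2\log N+8$.

*Step 2: this epoch needs many nodes.* If $2\log N+8\ge\sqrt w/2$, then $\ln N=\Omega(\sqrt w)$ and we are done. Otherwise $\mathbf E[\kappa]\le\sqrt w/2$.

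The epoch calls at least $w$ classes, and at most $\kappa\sqrt w$ of them end in clusters smaller than $\sqrt w$. Let $F=F_M$. Since $2w\le(\sqrt w)^3$, (1) gives $F(2w)\le18F(\sqrt w)$. Thus
$$\mathbf E\sum_C|C|F(|C|)\ge\frac w2F(\sqrt w)\ge\frac w{36}F(2w).$$
By Lemmas 3 and 4 with $K=2w$, the left side is at most
$$(1+3\theta)\,w\ln N+2wF(2w)\,(10\theta+2/C_0).$$
For large $C_0$, the second term is at most $wF(2w)/72$. Hence $\ln N=\Omega(F(2w))$, which by (1) is $\Omega(\ln^2w/\ln M)$. The theorem follows. ∎

## 4 The upper bound

The lower bounds come from remembering the winners that are waiting. We now remember only a block of classes containing each winner, and find the winner again when it is needed.

To compare the winners of two blocks, it would be too expensive to find one completely and hold it while searching for the other. We instead narrow the two blocks down *alternately*. Each step multiplies the number of pairs of blocks by $f^2$, and divides the number of pairs inside a block by the same factor. This is why the size stays nearly quadratic.

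**Theorem 3.** *Let $f\ge2$ and $r\ge1$ be integers, $m=f^r$, and $s=\lceil\log_mk\rceil$. There is a decision DAG with size at most $(2rfm^2)^s$, time at most $(1+4/f)^sk$, and exposure at most $(m-1)s$.*

*Proof.* For $0\le t\le rs$, cut $[k]$ into consecutive *blocks of height $t$*. Each has $f^t$ classes, except that the last may have fewer. The *children* of a block of height $t\ge1$ are the blocks of height $t-1$ inside it. Let $t^-$ be the largest multiple of $r$ smaller than $t$. The *units* of the block are the blocks of height $t^-$ inside it.

Given a tournament, we define a representative $\mathrm{rep}(B)\in B$ by induction on the height. A block of height $0$ is represented by its only class. For a higher block $B$, *scan* its units from left to right. The first unit is the initial leader, and a unit $V$ replaces the leader $U$ if $\mathrm{rep}(V)$ beats $\mathrm{rep}(U)$. Let $\mathrm{ch}(B)$ be the child of $B$ that contains the last leader, and set $\mathrm{rep}(B)=\mathrm{rep}(\mathrm{ch}(B))$. By induction, a class that beats everyone represents every block containing it.

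We use two mutually recursive procedures.

- **Compare**$(U,V)$, for distinct blocks of equal height, reports whether $\mathrm{rep}(U)$ beats $\mathrm{rep}(V)$. At height $0$ it calls the classifier. Otherwise it returns Compare(Child$(U)$, Child$(V)$).
- **Child**$(B)$ returns $\mathrm{ch}(B)$ by performing the scan. For each unit $V$ it computes $V'=$ Child$(V)$, or takes $V'=V$ at height $0$. It stores only the block $U'$ of the current leader $U$, and compares using Compare$(U',V')$.

The DAG scans the block $[k]$ of height $rs$. It then applies Child repeatedly to the stored block $U'$ until one class remains, and outputs this class. If some class beats everyone, it is the output.

*Exposure.* Every call compares the representatives of two blocks of height $jr$ lying in a common block of height $(j+1)r$, for some $0\le j<s$. Representatives depend only on the tournament. So a class has at most $m-1$ distinct opponents for each $j$.

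*Time.* Let $\lambda=1+4/f$. We claim that the scan of a block $B$ with $t^-=jr$ makes at most $\lambda^j|B|$ calls. This is clear for $j=0$.

Let $j\ge1$. Applying Child to all units takes at most $\lambda^{j-1}|B|$ calls. Each Compare is at height $jr-1$, and takes at most
$$1+2\lambda^{j-1}(f+\dots+f^{jr-1})\le4\lambda^{j-1}f^{jr-1}$$
calls. All units but the last have $f^{jr}$ classes, so there are at most $|B|/f^{jr}$ comparisons. The claim follows.

The top scan thus takes at most $\lambda^{s-1}k$ calls. Since $f^{r(s-1)}<k$, the final descent takes at most $2\lambda^{s-1}k/f$. The total is at most $\lambda^sk$.

*Size.* Write each procedure, for fixed arguments, as a DAG with one exit for each result. Define
$$c_0=1,\qquad n_t=f^{2(t-t^-)}c_{t^-},\qquad c_t=(1+f)n_t+f^2c_{t-1}.$$
We show by induction that at height $t$, the scan has size at most $n_t$ and Compare has size at most $c_t$.

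Compare uses one copy of Child$(U)$, at most $f$ copies of Child$(V)$, and at most $f^2$ copies of Compare at height $t-1$. This gives $c_t$.

For the scan, let $u=t^-$ and $p=f^{t-u}$. If $u=0$, then $p^2$ nodes suffice. Otherwise there are at most $p$ positions in the scan and at most $pf$ values of $U'$. Each combination needs one copy of Child$(V)$ and at most $f$ copies of Compare. The size is at most $p^2f(n_u+fc_{u-1})\le p^2c_u=n_t$.

Let $\gamma_t=c_t/f^{2t}$. Then $\gamma_t=\gamma_{t-1}+(1+f)\gamma_{t^-}$, so $\gamma_{jr}=(1+r+rf)^j\le(2rf)^j$. Hence $n_t\le f^{2t}(2rf)^{s-1}$ for all $t\le rs$. The final descent needs at most one copy of Child for each block. The total size is at most
$$n_{rs}+\sum_{t=1}^{rs}f^{rs-t}n_t\le3m^{2s}(2rf)^{s-1}\le(2rfm^2)^s.\qquad∎$$

**Corollary 1.** *For every fixed $r\ge1$ and $\delta>0$, there are decision DAGs with*

1. *size $k^{2+1/r+o(1)}$, time $k+o(k)$ and exposure $O(\log^{r+1}k)$;*
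2. *size $k^{2+o(1)}$, time $k+o(k)$ and exposure $k^{o(1)}$;*
3. *size $O(k^{2+\delta})$, time $O(k^{1+\delta})$ and exposure $O(\log k)$.*

*Proof.* We have $m^s<km$, and so $f^s<(km)^{1/r}$. For (1), take $f=\lceil\log k\rceil$. Then $s=O(\log k/\log\log k)$, so $s/f=o(1)$ and $(2r)^s=k^{o(1)}$. For (2), take the same $f$ with $r=\lceil\log\log k\rceil$. For (3), take $f=2$ and a constant $r$ with $\log(4r)/r\le\delta$. ∎

**Comparison to previous bounds.** By Lemma 1, the third DAG has the error bound $O(\log k)\bar\epsilon$ that [1] gives for ADAG. By Theorem 1, this bound costs $k^{\Theta(\log k)}$ nodes if only $k-1$ calls are allowed. The error bound of the first DAG would likewise cost $k^{\Theta(\log k/\log\log k)}$ nodes. By Theorem 2, its exposure requires that many nodes even with $k^{0.99}$ extra calls.

## 5 Implementing ADAG

Let $k=2^H$, and let ADAG be the knockout on a fixed complete binary tree of height $H$. We call the internal nodes of this tree *matches*. A decision DAG *implements ADAG* if, on every tournament, it calls only classifiers that ADAG calls on that tournament. It may call them in any order and any number of times. This is the thrifty condition of [8]. By Fact 1, such a DAG plays all $k-1$ matches and outputs the winner of ADAG.

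**Theorem 4.** *Let $T(g)$ be the minimum time of an implementation of ADAG with size at most $k^g$. There is a constant $C$ such that, for $6\le g\le H/C$,*
$$k^{1+2^{-Cg}}\le T(g)+1\le k^{1+12\cdot2^{-g/6}}.$$
*In particular, the minimum size for time $O(k)$ is $k^{\Theta(\log\log k)}$, where the implied constant in the time bound exceeds $1$.*

### 5.1 The construction

Let $\ell=\lfloor g/6\rfloor$. We remember only the first $\ell$ bits of the name of a waiting winner.

**Locate**$(u)$ returns the descendant of $u$ that is $\ell$ levels down and contains the winner of $u$. If $u$ has height at most $\ell$, it returns the winning leaf. For a match $u$, it applies Locate to both children, applies Compare to the two results, and returns the appropriate ancestor of the better one.

**Compare**$(a,b)$ calls the classifier if $a$ and $b$ are leaves. Otherwise it returns Compare(Locate$(a)$, Locate$(b)$).

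The DAG applies Locate repeatedly, starting from the root, until it reaches a leaf. Every call is a match of ADAG.

Each procedure uses at most $1+2^\ell\le4^\ell$ copies of Locate and $4^\ell$ copies of Compare. Suppose $\sigma$ bounds the sizes of both procedures below height $t$. Then at height $t$, Locate has size at most $2\cdot4^\ell\sigma$, and Compare has size at most $3\cdot16^\ell\sigma$. The whole DAG needs one copy of Locate for each match, so its size is at most
$$\sum_{t=1}^H2^{H-t}(3\cdot16^\ell)^t\le(4\cdot16^\ell)^H\le k^g.$$

Let $\alpha=2+2^{2-\ell}$. We claim that Locate makes at most $\alpha^t-1$ calls at height $t$. Assuming this below height $t$, the Compare that it invokes makes at most $1+4\alpha^{t-1-\ell}$ calls. The total is at most $2(\alpha^{t-1}-1)+1+2^{2-\ell}\alpha^{t-1}=\alpha^t-1$, as claimed.

The descent after the first Locate adds at most $2\alpha^{H-\ell}$ calls. Therefore
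$$T(g)+1\le k(1+2^{1-\ell})^{H+1}\le k^{1+6\cdot2^{-\ell}},$$
which proves the upper bound.

### 5.2 From runs to pebblings

Let $\omega$ assign a direction, left or right, to each match. It defines a tournament in which $x$ beats $y$ if $\omega$ points toward $x$ at their lowest common ancestor. The *winning path* of a tree node consists of the matches met by following $\omega$ down from it, including the node itself if it is a match. For a match $u$, let $\mathrm{pred}(u)$ be the union of the winning paths of its two children. These are the earlier matches of the two players of $u$.

A *pebbling* is a sequence of matches $u_1,\dots,u_n$ ending at the root, together with sets of matches $P_0=\emptyset,P_1,\dots,P_n$ such that
$$\mathrm{pred}(u_\tau)\subseteq P_{\tau-1},\qquad u_\tau\in P_\tau\subseteq P_{\tau-1}\cup\{u_\tau\}.$$
We say that $u_\tau$ is *played* at time $\tau$, and that the members of $P_\tau$ are *pebbled* at that time.

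**Lemma 5.** *An implementation of size $N$ and time $T$ yields, for some $\omega$, a pebbling of length at most $T$ with $|P_\tau|\le\log N+1$ for all $\tau$.*

*Proof.* Let $u_1,u_2,\dots$ be the matches called in the run on $\omega$. Let $Q_\tau$ be the set of matches $v$ such that, for some $\tau'>\tau$, we have $v\in\mathrm{pred}(u_{\tau'})$ and $v\notin\{u_{\tau+1},\dots,u_{\tau'-1}\}$. Then $\mathrm{pred}(u_\tau)\subseteq Q_{\tau-1}$ and $Q_\tau\subseteq Q_{\tau-1}\cup\{u_\tau\}$.

Also $Q_0=\emptyset$. Otherwise, reverse $\omega$ at some $v\in Q_0$. The DAG would make the same call at the corresponding time $\tau'$, although one of the two classes now loses at $v$ in ADAG.

Fix an internal node $z$ of the DAG, and generate a random $\omega$ by walking from $z$. At a node labeled $\{x,y\}$, let $u$ be the lowest common ancestor of $x$ and $y$. Set every undecided direction strictly between $u$ and $x$ to point toward $x$, and likewise for $y$. If the direction at $u$ is undecided, toss a fair coin for it. Follow the resulting answer. At a sink, toss coins for all remaining directions.

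Suppose that the run on some $\omega$ is at $z$ after $\tau$ calls. If all coins agree with $\omega$, the walk generates $\omega$, and the directions set without a coin are exactly those of $Q_\tau$. Thus $\omega$ is generated with probability $2^{|Q_\tau|-(k-1)}$.

Summing over $\omega$ and $z$ gives $\sum_\omega\sum_\tau2^{|Q_\tau|}\le N2^{k-1}$, where $\tau$ ranges over the times before the end of the run. At the end, $Q_\tau$ is empty. So some $\omega$ has $|Q_\tau|\le\log N$ for all $\tau$. Take $P_\tau=Q_\tau\cup\{u_\tau\}$ for $\tau\ge1$, and stop when the root is played. ∎

### 5.3 The cost of a pebbling

Fix an integer $j$, and let $L=\lfloor j^2/25\rfloor$ and $\beta=(1+2^{1-j})^{1/L}$. Define the *cost* of a pebbling as
$$1+\sum_{\tau=1}^n\beta^{|P_\tau|-1}.$$
This charges for both time and memory. Let $G(t)$ be the minimum cost for a tree of height $t$, over all $\omega$. Each non-root match belongs to $\mathrm{pred}$ of its parent, so every match is played. Hence $G(t)\ge2^t$.

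**Lemma 6.** *If $j$ exceeds an absolute constant, then $G(t+j)\ge(2^j+\frac12)G(t)$ for all $t\ge1$.*

*Proof.* Write $G=G(t)$, and consider a pebbling of a tree of height $t+j$. Call its $2^j$ subtrees of height $t$ *bases*, and its other $2^j-1$ matches *upper*.

A *phase* of a base is a maximal time interval during which it contains a pebble. The phase is *complete* if the root of the base is played in it. Every base has a complete phase, and its root is pebbled only during complete phases. The moves in the base during a complete phase include a pebbling of that base, so they contribute at least $G-1$ to the cost.

Counting one complete phase for each base and one move for each upper match gives cost at least $2^jG$. It suffices to find an additional $G-1\ge G/2$. If some base has two complete phases, we are done. So assume that each has exactly one. Call a base *waiting*, *active* or *finished* before, during or after this phase.

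The *load* at time $\tau$ is the number of active bases plus the number of pebbled upper matches. A time $\tau<n$ is *light* if its load is at most $L$. Let $\nu(\tau)$ be the number of bases that are not waiting. We show that $\nu$ takes few values at light times.

Fix a light $\tau$. Call an upper match *closed* if it is not played after $\tau$ but all its proper ancestors are. The root is not closed, and closed matches have disjoint subtrees. For a closed $v$, write its height as $t+e(v)$. We make three observations.

(a) *Every finished base lies below a closed match.* Its root is never pebbled again, so the parent of its root is not played after $\tau$. Take the highest ancestor that is not played after $\tau$.

(b) *No base below a closed match $v$ is waiting.* The match $v$ was played by time $\tau$, and hence so was every match below it.

(c) *The subtree of a closed match $v$ contributes at least $e(v)$ to the load.* The parent of $v$ is played after $\tau$. So each of the $e(v)$ upper matches $v'$ on the winning path of $v$ is pebbled at some time $\ge\tau$. Let $D(v')$ consist of $v'$ and the subtree of its losing child. These sets are disjoint.

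Suppose $D(v')$ has no pebbled upper match at time $\tau$. Then $v'$ is played after $\tau$, so its losing child is pebbled at some time $\ge\tau$. If that child is upper, it too is played after $\tau$. Continuing downward, we reach a base in $D(v')$ whose root is pebbled at some time $\ge\tau$. This base is not finished, so by (b) it is active. Thus each $D(v')$ contributes to the load, which proves (c).

It follows that
$$\nu(\tau)=a+\sum_{v\text{ closed}}2^{e(v)},\qquad0\le a\le L,\qquad\sum_{v\text{ closed}}e(v)\le L.$$
An integer $x\ge0$ has at most $e^{\pi\sqrt{2x/3}}$ partitions [14, Theorem 14.5]. So $\nu$ takes at most $(L+1)^22^{3j/4}$ values at light times.

While $\nu$ stays constant, the set of active bases can only shrink. Hence at most $L(L+1)^22^{3j/4}$ bases are ever active at a light time. For large $j$, this is at most $2^{j-1}$.

For each of the other bases, there are at least $L$ pebbles outside it at every move that it makes in its complete phase. Its contribution is therefore at least $\beta^L(G-1)$. The additional cost is at least $2^{j-1}(\beta^L-1)(G-1)=G-1$. ∎

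*Proof of the lower bound in Theorem 4.* Let $j=\lceil C_1g\rceil$, where $C_1\ge1024$ is large enough for Lemma 6, and let $C=4C_1$. Then $2j\le Cg\le H$ and $L\ge j^2/32$. Lemmas 5 and 6 give
$$(T(g)+1)\,\beta^{gH}\ge G(H)\ge k\,(1+2^{-j-1})^{\lfloor(H-1)/j\rfloor}.$$
Since $\lfloor(H-1)/j\rfloor\ge H/(2j)$, we obtain
$$\ln\frac{T(g)+1}k\ge H2^{-j}\left(\frac1{8j}-\frac{64g}{j^2}\right)\ge\frac{H2^{-j}}{16j}\ge2^{-2j}\ln k\ge2^{-Cg}\ln k.\qquad∎$$

## 6 Discussions and open problems

Among constructions that make $k-1$ calls, DDAG and ADAG are the two ends of an unavoidable trade-off between size and error. The trade-off survives $k^{1-\delta}$ extra calls, and almost disappears with $o(k)$ of them. The following questions remain open.

1. Can a DAG of size $O(k^2)$ have exposure $o(k)$? When time is unrestricted, we have no lower bound beyond $\binom k2$.
2. Can polynomial size, time $O(k)$ and exposure $O(\log k)$ hold together? Any two of them can. Theorem 4 rules out all three for implementations of ADAG, but its proof does not cover DAGs that call other classifiers.
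3. For polynomial size and polylogarithmic exposure, Theorem 3 with a polylogarithmic $f$ uses $k/\log^ck$ extra calls, for any fixed $c$. Theorem 2 shows that $k\exp(-O(\sqrt{\log k\log\log k}))$ are necessary. We do not know which bound is closer to the truth.
4. Our constructions ignore the individual errors $\epsilon_{ij}$. In the setting of [2], one may ask how many nodes this information can save.
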